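# The Price of Post-Hoc Thresholding under Capacity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When only a limited number of cases can be followed up, a classifier for rare events can be trained for the available capacity, or obtained by adjusting the thresholds of a score that is trained once. We determine how much the second strategy can lose, in the worst case over all statistical models. Let $N$ be the effective sample size, and suppose that capacity-aware learning attains regret $\varepsilon$ uniformly over capacities. With one rare class, a single score always attains regret $O(\varepsilon\log(1/\varepsilon))$, and the logarithm is necessary. With any fixed number of rare classes, a single score attains regret of order $\varepsilon+(\varepsilon/N)^{1/3}$, up to logarithms. Our main result is that this cube root is unavoidable as soon as two rare classes are present. For every $1/2<\gamma\le1$ there is a three-class model whose capacity-aware minimax rate is $N^{-\gamma+o(1)}$ and whose post-hoc minimax rate is $N^{-(1+\gamma)/3+o(1)}$. In particular, the rate $1/N$ can deteriorate to $N^{-2/3}$, however the score is represented or trained.

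## 1 Introduction

A hospital that screens for two rare conditions may have a fixed number of scans for one and a fixed number of biopsies for the other. A bank may send suspicious transactions to different teams, each with its own staff. These capacities change over time. The common practice is to fit one model that gives each case a score per class, and to move the thresholds until the flagged cases fit the resources. The alternative is to train again for each capacity.

Fraiman and Fraiman [1] argue for the alternative, which they call capacity-aware learning. They show experimentally that it improves on post-hoc thresholding of standard scores, and they formulate a version with several rare classes. Such comparisons leave a basic question open. The gain could come from a poor choice of score, in which case a better score would remove it. It could also reflect a limitation shared by all scores.

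We settle this question by comparing the best procedures of the two kinds in an arbitrary statistical model. The table gives the worst possible post-hoc rate for each capacity-aware rate.

| Capacity-aware regret | Post-hoc, one rare class | Post-hoc, two or more rare classes |
|---|---|---|
| $N^{-\gamma}$, $\ 0<\gamma<1/2$ | $N^{-\gamma}$ | $N^{-\gamma}$ |
| $N^{-\gamma}$, $\ 1/2<\gamma\le1$ | $N^{-\gamma}\log N$ | $N^{-(1+\gamma)/3+o(1)}$ |

There are three contributions. First, with one rare class, we convert any family of capacity-aware classifiers into one score, using no further labels and losing a logarithmic factor. We show that this factor cannot be removed (Theorem 1).

Second, we prove the cube-root upper bound for any number of rare classes (Theorem 2). It needs no smoothness, margin or complexity assumption. The main tool is a decoupling inequality for assignment problems whose constant does not depend on the feature space.

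Third, we show that the cube root is attained with two rare classes (Theorem 3). The lower bound covers every score, and hence every method that estimates the class probabilities once and then solves the allocation problem.

Section 2 sets up the comparison. Section 3 treats one rare class. Sections 4 and 5 prove the upper and lower bounds for several rare classes. Section 6 gives two extensions, and Section 7 concludes.

### Relation to existing work

Binary classification with a constraint on the flagged mass was studied by Clémençon and Vayatis [2]. Langford and Zadrozny [3] combine classifiers trained for different costs into one score, with a guarantee on the average regret over costs.

The closest general results concern omnipredictors [4], which serve many decision problems with one predictor. Hu, Livni-Navon, Reingold and Yang [5] allow constraints, including budgets. For binary labels, Okoroafor, Kleinberg and Kim [6] and Gibbs and Tibshirani [7] obtain an additive error of order $n^{-1/2}$, up to logarithms. These results anticipate the first row of our table, but an additive error of that size gives no information about the second. Rivkin, Okoroafor and Kim [8] show that multiclass omniprediction for all Lipschitz losses is harder than minimizing one loss. Their lower bounds exploit the size of that loss class. In our problem the objective is fixed and only two capacities vary.

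In the fast-rate regime, Audibert and Tsybakov [9] and Hu, Kallus and Mao [10] give conditions under which plug-in rules converge quickly, in problems without population-level constraints. Garg and Li [11] design one prediction loss for many allocation problems and bound the resulting regret. Theorem 3 shows that no method based on thresholding a single score is rate-optimal in every model. The techniques that we borrow are credited where they are used.

## 2 Theoretical Framework

We define the allocation problem, recall the form of its solution, and introduce the two risks to be compared.

### 2.1 Setup and notation

Let $Y\in\{0,1,\dots,K\}$. The classes $1,\dots,K$ are rare and, unlike in [1], the label $0$ denotes the majority. The feature $X\in\mathbb R^d$ has law $\mu$. Both kinds of learner are given $\mu$, which corresponds to having abundant unlabeled data. Rules may randomize: we append independent uniform variables to $X$ when needed, so $\mu$ has no atoms.

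Fix $\kappa\in(0,1]$ such that $\mathbb P(Y\ne0\mid X)\le\kappa$. For an i.i.d. sample of size $n$, put

$$
\eta_k(x)=\kappa^{-1}\mathbb P(Y=k\mid X=x)\quad(1\le k\le K),\qquad N=n\kappa .
$$

The choice $\kappa=1$ is always allowed. When $\kappa$ is a constant multiple of $\mathbb P(Y\neq 0)$, the number $N$ is of the order of the expected number of rare training cases.

Capacities lie in $\mathbb S_K=\{q\in[0,1]^K:\sum_kq_k\le1\}$, and we write $q_0=1-\sum_{k\ge1}q_k$. In the notation of [1], $q_k=b_k\pi_k$. Let $\mathcal C_q$ be the set of classifiers with $\mu(g=k)=q_k$ for all $k$. For a bounded function $s$ with values in $\mathbb R^K$, we always set $s_0=0$ and write

$$
\langle s,g\rangle=\int s_{g(x)}(x)\,d\mu(x),\qquad \langle s,g-g'\rangle=\langle s,g\rangle-\langle s,g'\rangle .
$$

Thus $\kappa\langle\eta,g\rangle=\mathbb P(g(X)=Y\ne0)$ is the detection probability. It cannot decrease when more cases are flagged, so nothing is lost by using the capacities exactly. The regret of $g\in\mathcal C_q$ is

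$$
R_q(g;\eta)=V_q(\eta)-\langle\eta,g\rangle,\qquad V_q(\eta)=\sup_{g'\in\mathcal C_q}\langle\eta,g'\rangle .
$$

### 2.2 The optimal classifier and post-hoc thresholding

The following is the standard duality for assignments with prescribed masses; see, for example, [12].

**Proposition 1.** *For bounded $s$ and $q\in\mathbb S_K$, there are thresholds $\tau$, with $\tau_0=0$, such that some classifier in $\mathcal C_q$ maximizes $s_k(x)-\tau_k$ at almost every $x$. For any such $\tau$ and every $g\in\mathcal C_q$,*

$$
V_q(s)-\langle s,g\rangle=\int\Big[\max_k(s_k-\tau_k)-(s_g-\tau_g)\Big]d\mu . \tag{1}
$$

*Proof.* The convex function $\tau\mapsto\int\max_k(s_k-\tau_k)\,d\mu+\sum_{k=0}^Kq_k\tau_k$ is invariant under a common shift of the $\tau_k$. If $\min_k\tau_k=0$, truncating the $\tau_k$ at $2\|s\|_\infty$ does not increase it. Hence it has a minimizer. There, zero is a subgradient, which means that ties can be split so that label $k$ receives mass $q_k$. Identity (1) follows because $\int\tau_g\,d\mu$ is constant on $\mathcal C_q$. ∎

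A *score* is a bounded function $s$ such that $s_k-s_l$ has no atoms for $k\ne l$. Adding small independent noise breaks any ties. The *post-hoc classifier* is

$$
g_{s,q}(x)=\arg\max_k\{s_k(x)-\tau_k\},
$$

with $\tau$ chosen so that $g_{s,q}\in\mathcal C_q$. By (1), it is the almost surely unique maximizer of $\langle s,\cdot\rangle$ on $\mathcal C_q$. For $K=1$, it flags the top fraction $q$ of scores.

**Proposition 2.** $|R_q(g_{s,q};\eta)-R_{q'}(g_{s,q'};\eta)|\le(K+1)\|q-q'\|_1$.

*Proof.* Changing labels on mass at most $\|q-q'\|_1$ takes a classifier from $\mathcal C_q$ to $\mathcal C_{q'}$. So $|V_q(\eta)-V_{q'}(\eta)|\le\|q-q'\|_1$.

Let $\tau,\tau'$ be the thresholds of $s$ at $q,q'$, and order the labels by $\tau'_k-\tau_k$. A point that changes label moves down this order. The mass crossing each of the $K$ cuts is therefore a net change of capacity, which is at most $\|q-q'\|_1$. Hence $\mu(g_{s,q}\ne g_{s,q'})\le K\|q-q'\|_1$. ∎

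### 2.3 Two minimax risks

Let $\mathcal P$ be any set of distributions as above, with a common $\kappa$, and let $\mathcal Q\subseteq\mathbb S_K$ be nonempty.

**Definition 1.** A *capacity-aware learner* maps the sample and $q\in\mathcal Q$ to a classifier $\hat a_q\in\mathcal C_q$. A *post-hoc learner* maps the sample to a distribution $\hat\xi$ over scores, from which one score is drawn and used at all capacities. Their minimax risks are

$$
\mathsf A_n=\inf_{\hat a}\sup_{P\in\mathcal P}\mathbb E\sup_{q\in\mathcal Q}R_q(\hat a_q;\eta),\qquad
\mathsf T_n=\inf_{\hat\xi}\sup_{P\in\mathcal P}\mathbb E\sup_{q\in\mathcal Q}\mathbb E_{s\sim\hat\xi}\,R_q(g_{s,q};\eta).
$$

A mixture of classifiers in $\mathcal C_q$ is again in $\mathcal C_q$. The two risks therefore use the same criterion, and $\mathsf A_n\le\mathsf T_n$. Our lower bounds on $\mathsf T_n$ hold even when the supremum over $q$ is moved outside the expectation.

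## 3 One Rare Class: A Logarithmic Price

In this section $K=1$, and we identify a classifier with the set it flags. Scores produce nested sets, while capacity-aware sets may cross. We measure crossing by

$$
\operatorname{cr}(A,S)=\min\{\mu(A\setminus S),\mu(S\setminus A)\}=\min\{\mu(A),\mu(S)\}-\mu(A\cap S).
$$

Since $V_q(\eta)=\int_0^1\min\{q,\mu(\eta>u)\}\,du$, we have

$$
R_{\mu(A)}(A;\eta)=\int_0^1\operatorname{cr}(A,\{\eta>u\})\,du. \tag{2}
$$

**Lemma 1.** *Let $B^-\subseteq B^+$ and $\mu(B^-)\le\mu(A)\le\mu(B^+)$. There is a set $B$ with $B^-\subseteq B\subseteq B^+$ and $\mu(B)=\mu(A)$ such that, for every $S$,*

$$
\operatorname{cr}(B,S)\le\operatorname{cr}(A,S)+\max\{\operatorname{cr}(B^-,S),\operatorname{cr}(B^+,S)\}.
$$

*Proof.* Start from $(A\cup B^-)\cap B^+$, and either add or remove points of $B^+\setminus B^-$ until the mass is $\mu(A)$. The construction and the claim are invariant under taking complements, so assume $\mu(S)\ge\mu(A)$. Then $\operatorname{cr}(E,S)=\mu(E\setminus S)$ for $E=A,B,B^-$.

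If no points were added, then $B\subseteq A\cup B^-$ and the claim follows. If $\mu(S)\ge\mu(B^+)$, it follows from $B\subseteq B^+$. In the remaining case $B\supseteq A\cap B^+$, so

$$
\mu(S\setminus B)\le\mu(S\setminus A)+\mu(S\setminus B^+)=\mu(S\setminus A)+\operatorname{cr}(B^+,S).
$$

Subtract $\mu(S)-\mu(A)$ from both sides. ∎

**Theorem 1.** *Let $K=1$.*

1. *For every $\mathcal P$, $\mathcal Q$ and $\varepsilon\in(0,1]$, if $\mathsf A_n\le\varepsilon$ then $\mathsf T_n\le\varepsilon\log_2(16/\varepsilon)$.*
2. *Let $N\ge1$, $0<\varepsilon\le1/(24\sqrt N)$ and $\mathcal Q=[0,1]$. There is a finite model with*

$$
\mathsf A_n\le\varepsilon,\qquad \mathsf T_n\ge\frac\varepsilon8\Big\lfloor\log_2\frac1{12\,\varepsilon\sqrt N}\Big\rfloor .
$$

*Proof.* *Step 1: the upper bound.* Choose at most $2^h-1$ points of $\mathcal Q$ so that every capacity in $\mathcal Q$ is within $2^{1-h}$ of one of them. As in monotonicity testing [13], arrange them in a binary search tree with at most $h$ levels.

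Process the tree from the root. At node $q$, apply Lemma 1 to $A=\hat a_q$. Take for $B^-$ and $B^+$ the sets already built at the ancestors of $q$ with the nearest smaller and larger capacities, or the empty set and the whole space when these do not exist. The resulting sets $B_q$ are nested. By induction, $\operatorname{cr}(B_q,S)$ is at most the sum of $\operatorname{cr}(\hat a_{q'},S)$ along the path from the root to $q$. By (2),

$$
R_q(B_q;\eta)\le h\sup_{q'\in\mathcal Q}R_{q'}(\hat a_{q'};\eta)\quad\text{for every }\eta. \tag{3}
$$

The score $\sum_q\mathbf 1_{B_q}+U/2$, with $U$ uniform on $[0,1]$, has the $B_q$ as its top sets. Proposition 2 gives $\mathsf T_n\le h\varepsilon+2^{2-h}$. Take $h=\lceil\log_2(4/\varepsilon)\rceil$.

*Step 2: the model for part 2.* Let $h$ be the integer part in the statement. Take a complete binary tree with leaves $1,\dots,2^h$, numbered from left to right. Partition the feature space into cells $C_v$, one per node, each of mass $p=1/(2^{h+1}-1)$.

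For a leaf $t$, let $A_t$ be the union of the following cells:

- the cells of the leaves $1,\dots,t$;
- the cell of each internal node $v$ such that $t$ lies in the left subtree of $v$, or to the right of all leaves below $v$.

For $t<t'$, the set $A_t\setminus A_{t'}$ is the cell of their lowest common ancestor, while $A_{t'}\setminus A_t$ contains the cell of $t'$. In particular, $q_t=\mu(A_t)$ is nondecreasing.

Let $P_t$ have $\eta=\frac12+\theta\mathbf 1_{A_t}$, where $\theta=\varepsilon/p\le1/(6\sqrt N)$. Let $A_0$ be empty and $A_{2^h+1}$ the whole space. At a capacity between $q_t$ and $q_{t+1}$, use the mixture $A$ of $A_t$ and $A_{t+1}$ that has the right mass. Then $\mu(A_u\setminus A)\le p$ for $u\le t$, and $\mu(A\setminus A_u)\le p$ for $u>t$. By (2), the regret under every $P_u$ is at most $\theta p=\varepsilon$.

*Step 3: the lower bound.* Let $B_t$ be the set flagged by a score at capacity $q_t$. Put $Z_t=\sum_v\mu(C_v\cap(A_t\triangle B_t))$, where the sum runs over the $h$ internal ancestors of $t$. Then $0\le Z_t\le hp$.

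If $t$ and $t'$ lie in the left and right subtrees of $v$, then $C_v\subseteq A_t\setminus A_{t'}$ and $B_t\subseteq B_{t'}$. The contributions of $v$ to $Z_t$ and $Z_{t'}$ thus add up to at least $p$. So the average of $Z_t$ over the leaves is at least $hp/2$.

Let $P_*$ have $\eta=\frac12$. Since $\chi^2(P_t\|P_*)\le4\kappa\theta^2$, Pinsker's inequality bounds the total variation between $P_t^n$ and $P_*^n$ by $1/4$. Hence, for any learner, some $t$ has $\mathbb E_tZ_t\ge hp/4$. The regret at $q_t$ under $P_t$ is $\theta\mu(A_t\triangle B_t)/2\ge\theta Z_t/2$, and its mean is at least $h\varepsilon/8$. ∎

## 4 Several Rare Classes: A Universal Upper Bound

For $K\ge2$ there is no total order of capacities along which to remove crossings. We instead control the regret of a score obtained by averaging (Section 4.1), and then use a second sample to choose the average (Section 4.2).

### 4.1 A decoupling inequality

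The next lemma compares a decision evaluated under its own parameter with the same decision evaluated under an independent parameter. Russo and Van Roy [14] use inequalities of this kind for linear bandits, with a constant that depends on the dimension. Here the structure of assignments removes that dependence. The sampling step resembles an argument of Katz and Trevisan [15] for locally decodable codes.

**Lemma 2.** *Let $\omega,\omega'$ be i.i.d. with finitely many values. For each $\omega$, let $\eta_\omega$ be a bounded $\mathbb R^K$-valued function, and let $a_\omega,b_\omega\in\mathcal C_{q_\omega}$. Put $\bar\eta=\mathbb E\eta_\omega$ and*

$$
\epsilon=\mathbb E\big[R_{q_\omega}(a_\omega;\eta_{\omega'})+R_{q_\omega}(b_\omega;\eta_{\omega'})\big],\qquad v=\mathbb E\int\|\eta_\omega-\bar\eta\|_2^2\,d\mu .
$$

*Then, for every integer $J\ge1$ and every $\theta>0$,*

$$
\mathbb E\langle\eta_\omega,a_\omega-b_\omega\rangle\le9J\epsilon+\frac v{2\theta}+c_K\,\theta\,\frac{\log(eJ)}J,
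$$

*where $c_K=4K^2(K+1)^2\log(4K+4)$.*

*Proof.* *Step 1: centering and truncation.* Let $\tau^{\omega,\omega'}$ be thresholds for $\eta_{\omega'}$ at $q_\omega$. On the set $E^\omega_{kl}=\{a_\omega=k,\ b_\omega=l\}$, define

$$
m^{\omega,\omega'}=(\eta_{\omega',k}-\tau_k^{\omega,\omega'})-(\eta_{\omega',l}-\tau_l^{\omega,\omega'}).
$$

This function is the difference of two integrands in (1). Hence $\mathbb E\int|m^{\omega,\omega'}|\,d\mu\le\epsilon$, and in particular $\mathbb E\langle\bar\eta,a_\omega-b_\omega\rangle\le\epsilon$. Put

$$
\tilde m^{\omega,\omega'}=m^{\omega,\omega'}-\mathbb E_{\omega'}m^{\omega,\omega'},\qquad \delta_\omega=\mathbb E_{\omega'}|\tilde m^{\omega,\omega'}|,
$$

so that $\mathbb E\int\delta_\omega\,d\mu\le2\epsilon$. Let $h_\omega=\eta_\omega-\bar\eta$, and let $\zeta_\omega=h_{\omega,k}-h_{\omega,l}$ on $E_{kl}^\omega$. Define

$$
\phi_\omega=\min(\zeta_\omega,\theta)-4J\delta_\omega,\qquad\Phi_\omega=\int\phi_\omega\,d\mu .
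$$

Since $(\zeta_\omega-\theta)_+\le\zeta_\omega^2/(4\theta)\le\|h_\omega\|_2^2/(2\theta)$, we obtain

$$
\mathbb E\langle\eta_\omega,a_\omega-b_\omega\rangle\le9J\epsilon+\frac v{2\theta}+\mathbb E\Phi_\omega. \tag{4}
$$

*Step 2: a large $\Phi_\omega$ yields a cycle.* Fix $p\in(0,1]$. Call $\omega$ *rich* if there are a simple directed cycle of labels and, for each of its edges $e=(k,l)$, a set $S_e\subseteq E^\omega_{kl}$ of mass at least $p$, such that

$$
\sum_e\phi_\omega(x_e)>0\quad\text{for every choice of }x_e\in S_e .
$$

We claim that $\Phi_\omega\le K(K+1)^2\theta p$ if $\omega$ is not rich.

For $k\ne l$ with $\mu(E^\omega_{kl})\ge p$, draw an edge $(k,l)$. Give it the largest weight $u_{kl}$ such that $\mu(E^\omega_{kl}\cap\{\phi_\omega\ge u_{kl}\})\ge p$. Then $u_{kl}\le\theta$, and no cycle has positive weight. Let $\psi_k$ be the largest weight of a walk starting at $k$, allowing the empty walk. Then $0\le\psi_k\le K\theta$ and $u_{kl}\le\psi_k-\psi_l$.

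On each $E^\omega_{kl}$ with $k\ne l$, the function $\phi_\omega-\psi_k+\psi_l$ is at most $(K+1)\theta$, and it is positive on mass at most $p$. On $E^\omega_{kk}$ it vanishes. The terms in $\psi$ integrate to zero because $a_\omega$ and $b_\omega$ use the same capacities. This proves the claim.

*Step 3: few indices are rich.* Draw independent copies $\omega_1,\dots,\omega_J$ of $\omega$. Independently, draw $t=\lceil p^{-1}\log(4K+4)\rceil$ points from $\mu$. Let $L\subseteq\mathbb R^J$ be the span of the vectors $(h_{\omega_j,k}(x))_{j\le J}$, where $1\le k\le K$ and $x$ is a sampled point. Then $\dim L\le Kt$.

Suppose that $\omega_i$ is rich. With probability at least $3/4$, each of its sets $S_e$ contains a sampled point. Let $x_e$ be the first such point, and define $z^i\in L$ by

$$
z^i_j=\sum_{e=(k,l)}(h_{\omega_j,k}-h_{\omega_j,l})(x_e)=\sum_e\tilde m^{\omega_i,\omega_j}(x_e).
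$$

The second equality holds because the thresholds cancel around the cycle.

Richness gives $z^i_i>4J\sum_e\delta_{\omega_i}(x_e)$. Conditionally on $\omega_i$ and the sampled points, the mean of $\sum_{j\ne i}|z^i_j|$ is at most $J\sum_e\delta_{\omega_i}(x_e)$. By Markov's inequality, with conditional probability at least $3/4$,

$$
z^i_i>\sum_{j\ne i}|z^i_j| .
$$

The vectors with this property are linearly independent, by strict diagonal dominance. There are therefore at most $Kt$ of them. Taking expectations gives $\frac9{16}J\,\mathbb P(\omega\text{ is rich})\le Kt$, and so

$$
\mathbb P(\omega\text{ is rich})\le\frac{4K\log(4K+4)}{Jp}.
$$

*Step 4: conclusion.* Steps 2 and 3 give $\mathbb P(\Phi_\omega>u)\le c_K\theta/(Ju)$ for $0<u\le\theta$. Also $\Phi_\omega\le\theta$. Integrating from $\theta/J$ to $\theta$ gives $\mathbb E\Phi_\omega\le c_K\theta\log(eJ)/J$. Substitute this in (4). ∎

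### 4.2 From capacity-aware classifiers to one score

**Theorem 2.** *For each $K\ge1$ there is a constant $C_K$ with the following property. For every $\mathcal P$ and $\mathcal Q$, if $N\ge2$ and $\varepsilon\ge\max(\mathsf A_n,N^{-2})$, then*

$$
\mathsf T_{2n}\le C_K\Big[\varepsilon+\Big(\frac{\varepsilon\log^2N}{N}\Big)^{1/3}\Big].
$$

The proof maintains weights on capacities. It chooses the score and the update of the weights together, by a minimax argument in the manner of [16, 17].

*Proof.* *Step 1: reduction to a finite problem.* Choose $\mathcal Q'\subseteq\mathcal Q$ with $m\le(N^2+1)^K$ points, such that every point of $\mathcal Q$ is within $KN^{-2}$ of $\mathcal Q'$ in $\ell_1$. Run a capacity-aware learner on the first $n$ observations, and condition on its outputs $a_q$, $q\in\mathcal Q'$.

These classifiers generate a finite partition into cells. Let $\Theta$ be the compact convex set of $\mathbb S_K$-valued functions that are constant on cells. For $\eta\in\Theta$, let $P_\eta$ be the law of $Z=(\text{cell of }X,\,Y)$. It is affine in $\eta$.

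We use scores $s=\eta'+\sigma U$, where $\eta'\in\Theta$, $\sigma>0$, and $U$ is a fresh uniform variable on $[0,1]^K$. Put

$$
\rho(\eta)=\max_{q\in\mathcal Q'}R_q(a_q;\eta),\qquad\Gamma_q(s,\eta)=\langle\eta,a_q-g_{s,q}\rangle .
$$

The function $\rho$ is convex and continuous. Replacing the true $\eta$ by its cell averages changes neither $\Gamma_q$ nor the law of $Z$. It does not increase $\rho$, since an optimal rule for the averaged function needs only the cell and fresh randomness. We may thus bound $\Gamma_q$ assuming $\eta\in\Theta$.

*Step 2: one round.* Fix $J$ and $\theta$, and put $c=c_K\theta\log(eJ)/J$. Let $w$ be a strictly positive probability vector on $\mathcal Q'$. We claim that there are a finitely supported distribution $\xi$ over scores and a strictly positive probability kernel $\pi(q\mid z)$ such that, for all $(q,\eta)\in\mathcal Q'\times\Theta$,

$$
\mathbb E_{s\sim\xi}\Gamma_q(s,\eta)-18J\rho(\eta)-\frac{16}{\kappa\theta}\Big(1-\mathbb E_\eta\sqrt{\frac{w_q}{\pi(q\mid Z)}}\Big)<2c. \tag{5}
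$$

First let $(q,\eta)$ have an arbitrary law $\nu$, and let $Z\sim P_\eta$. Put $\eta_q=\mathbb E[\eta\mid q]$, $\bar\eta=\mathbb E\eta$ and $s=\bar\eta+\sigma U$. Since $g_{s,q}$ maximizes $\langle s,\cdot\rangle$, we have $\Gamma_q(s,\bar\eta)\le\sigma$.

Apply Lemma 2 with $\omega=q$ and $b_q=g_{s,q}$. By convexity of $\rho$, its parameter $\epsilon$ is at most $2\mathbb E\rho(\eta)+\sigma$. Therefore

$$
\mathbb E\Gamma_q(s,\eta)\le18J\,\mathbb E\rho(\eta)+9J\sigma+\frac v{2\theta}+c. \tag{6}
$$

Write $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. Let $\nu_0$ be the law of $q$, and $\nu_Z$ its law given $Z$. Since $(x-y)^2\le4(\sqrt x-\sqrt y)^2$ on $[0,1]$,

$$
v\le\frac4\kappa\,\mathbb EH^2(P_{\eta_q},P_{\bar\eta})=\frac4\kappa\,\mathbb EH^2(\nu_Z,\nu_0).
$$

The two expectations agree because each is $H^2$ between the joint law of $(q,Z)$ and the product of its marginals. By convexity, $H^2(\nu_0,w)\le\mathbb EH^2(\nu_Z,w)$. The triangle inequality then gives

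$$
v\le\frac{16}\kappa\,\mathbb EH^2(\nu_Z,w)=\frac{32}\kappa\Big(1-\mathbb E\sqrt{\frac{w_q}{\nu_Z(q)}}\Big). \tag{7}
$$

Take $\pi(\cdot\mid z)=(1-\sigma)\nu_z+\sigma w$ with $\sigma$ small. By (6) and (7), the left side of (5) for this single pair $(s,\pi)$ has $\nu$-mean less than $2c$.

For each pair $(s,\pi)$, that left side is a continuous function on the compact set $\mathcal Q'\times\Theta$. If no finite convex combination of these functions were everywhere below $2c$, the Hahn–Banach theorem would give a law $\nu$ under which all of them have mean at least $2c$. So such a combination exists. Replacing its kernels by their average preserves the inequality, because $x^{-1/2}$ is convex. This proves (5). The parameters can be taken rational, so the choice can be made measurably.

*Step 3: iteration.* Let $Z_1,\dots,Z_n$ come from the second half of the sample, and let $w^1$ be uniform. At time $t$, choose $(\xi_t,\pi_t)$ satisfying (5) for $w^t$, and set $w^{t+1}=\pi_t(\cdot\mid Z_t)$. The output is $\hat\xi=n^{-1}\sum_t\xi_t$.

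Let $y_{t,q}$ be the conditional mean of $(w^t_q/w^{t+1}_q)^{1/2}$ given the past. The product $\prod_t\big[(w^t_q/w^{t+1}_q)^{1/2}/y_{t,q}\big]$ has mean one. By telescoping and $1/y\ge e^{1-y}$, it is at least $m^{-1/2}\exp\sum_t(1-y_{t,q})$. Summing over $q$ and using Jensen's inequality gives

$$
\mathbb E\max_{q\in\mathcal Q'}\sum_t(1-y_{t,q})\le\tfrac32\log m .
$$

*Step 4: conclusion.* Average (5) over $t$, add the regret of $a_q$, and pass from $\mathcal Q'$ to $\mathcal Q$ by Proposition 2. This yields

$$
\mathsf T_{2n}\le19J\varepsilon+\frac{24\log m}{N\theta}+\frac{2c_K\theta\log(eJ)}J+\frac{K(K+1)}{N^2}.
$$

Take $J=\lceil(\log^2N/(N\varepsilon^2))^{1/3}\rceil$ and $\theta=\sqrt{J/N}$. Both $\log m$ and $\log(eJ)$ are $O_K(\log N)$, and the result follows. ∎

## 5 A Polynomial Advantage for Capacity-Aware Learning

With two rare classes, three groups of cases can exchange labels around a cycle without changing the capacities. A score decides for or against each exchange through the sign of a sum of three terms. We arrange these decisions so that every score gets many of them wrong, while a capacity-aware rule makes each one separately.

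Throughout, $r\ge4$ is an integer and $D=(2r)^r$. The letter $C$ denotes absolute constants that may change from line to line. Note that $C^r=D^{o(1)}$.

### 5.1 A robustly inconsistent system of inequalities

A *word* is a vector $w\in\{1,\dots,2r\}^r$ with coordinates indexed by $\mathbb Z_r$. Write $w^{t\to c}$ for $w$ with coordinate $t$ replaced by $c$. A *state* is a pair $(t,w)$ with $t\in\mathbb Z_r$. A *test* based at $(t,w)$ is a triple $\alpha=(t,w,A)$, where $A\subset\{1,\dots,2r\}$ and $|A|=r$. There are at most $r4^rD$ tests. For a real function $x$ on states, put

$$
\ell_\alpha(x)=\frac1r\sum_{c\in A}x(t+1,w^{t\to c})-x(t,w).
$$

**Lemma 3.**

1. *For every $x$, at least $r^r$ tests satisfy $\ell_\alpha(x)\le0$.*
2. *For every state $u$ there is a function $x_u$ with $x_u(u)=-1$, $|x_u|\le1/r$ elsewhere, and $\sum x_u^2\le2$, such that for all $\alpha$,*

$$
\ell_\alpha(x_u)\ge\mathbf 1\{\alpha\text{ is based at }u\}-r^{-r}.
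$$

*Proof.* For part 1 we adapt the polynomial argument of Balister, Bollobás, Lee and Narayanan [18]. Let $B$ be the set of words $w$ such that $\ell_{(t,w,A)}(x)\le0$ for some $t$ and $A$. If $|B|<r^r$, some nonzero polynomial of degree at most $r-1$ in each variable vanishes on $B$. The set $W$ of words where it does not vanish is nonempty. Every axis-parallel line that meets $W$ contains at least $r+1$ words of $W$.

Let $(t,w)$ maximize $x$ over $\mathbb Z_r\times W$. Choose $A$ such that $w^{t\to c}\in W$ for all $c\in A$. Then $\ell_{(t,w,A)}(x)\le0$, so $w\in B$, a contradiction.

For part 2, let $u=(t_0,w_0)$. For $0\le j<r$, define

$$
x_u(t_0-j,w)=-r^{-j}\,\mathbf 1\{w=w_0\text{ outside the coordinates }t_0-j,\dots,t_0-1\}.
$$

Then $\sum x_u^2=\sum_j(2/r)^j\le2$. In any test, at most one $c\in A$ contributes to the sum. If $t=t_0-j$ with $j\ge1$, a nonzero contribution equals $-r^{-j}$, and then $x_u(t,w)=-r^{-j}$ as well. So $\ell_\alpha(x_u)\ge0$. If $t=t_0$, the contribution is at least $-r^{-r}$, and $-x_u(t_0,w)=\mathbf 1\{w=w_0\}$. ∎

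### 5.2 Encoding the inequalities by triples

For a function $f$ and a triple $T$ of points, write $f(T)$ for the sum of the three values.

**Lemma 4.** *There are disjoint sets $\mathcal U,\mathcal V,\mathcal W$, with between $D$ and $C^rD$ elements in total, and an integer function $f^0$ that is injective on each of them and satisfies $|f^0|\le C^rD$. The set of* ties

$$
\mathcal T=\{T\in\mathcal U\times\mathcal V\times\mathcal W:f^0(T)=0\}
$$

*has at most $C^rD$ elements. There are signs $\operatorname{sg}(T)=\pm1$ on ties, and functions $f^u$ indexed by states, with the following properties.*

1. *For every real function $f$, at least a fraction $C^{-r}$ of the ties satisfy $\operatorname{sg}(T)f(T)\le0$.*
2. *$|f^u|\le1/10$, $\ \sum(f^u)^2\le C^r$, and $\sum(f^u-f^{u'})^2\ge C^{-r}$ for $u\ne u'$.*
3. *$\operatorname{sg}(T)f^u(T)\ge-r^{-r}$ for all ties $T$ and all $u$. For each tie $T$, some $u$ has $\operatorname{sg}(T)f^u(T)\ge C^{-r}$.*

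*Proof.* *Step 1: a closed walk for each test.* A *variable* is either a state or an auxiliary pair $(*,w)$. Put $d_v=2$ for states and $d_v=1$ for auxiliary variables. Consider the closed walk

$$
(o_0,\dots,o_{2r+2})=(0,2,\dots,2r,\ 2r+1,2r-1,\dots,1,\ 0),
$$

and let $\varsigma_j$ be the sign of $o_j-o_{j-1}$. For $\alpha=(t,w,A)$, attach a variable $v_j=v_j(\alpha)$ to each step:

- the $r$ steps of $+2$ receive the states $(t+1,w^{t\to c})$, $c\in A$;
- the $r$ steps of $-2$ all receive $(t,w)$;
- the two steps of $\pm1$ receive $(*,w)$.

Thus $|o_j-o_{j-1}|=d_{v_j}$. For every function $x$ on variables,

$$
\sum_j\varsigma_jx(v_j)=r\,\ell_\alpha(x). \tag{8}
$$

*Step 2: positions with unique sums.* We use Behrend's device [19] of recording a squared norm. Associate the following vectors with a variable $(t',w')$ and a test $(t,w,A)$:

$$
(w',\|w'\|_2^2,[t'],0)\qquad\text{and}\qquad(w,\|w\|_2^2,0,[t,A,w_t]).
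$$

Brackets denote injective codes by integers in $[0,C^r]$. Read each vector as an integer in a mixed radix, with each base one more than twice the largest possible digit. This gives positions $\operatorname{pos}(v),\operatorname{pos}(\alpha)\le C^rD$, injective on variables and on tests, and two positions add without carries. We claim that

$$
\operatorname{pos}(\tilde v)+\operatorname{pos}(\tilde\alpha)=\operatorname{pos}(v_j(\alpha))+\operatorname{pos}(\alpha)\ \Longrightarrow\ (\tilde v,\tilde\alpha)=(v_j(\alpha),\alpha). \tag{9}
$$

Let $\tilde w',\tilde w,w',w$ be the four words, in this order. The codes agree, so $\tilde w_t=w_t$ and hence $\tilde w'_t=w'_t$. The parallelogram law gives

$$
\|\tilde w'-\tilde w\|_2^2=\|w'-w\|_2^2=(w'_t-w_t)^2 .
$$

So $\tilde w'$ and $\tilde w$ agree outside coordinate $t$, where their sum is $2w$. This proves (9).

*Step 3: the ties.* Let $\mathcal U$ consist of the pairs $(v,i)$ with $i\in\{0,d_v\}$. Let $\mathcal V$ consist of the pairs $(\alpha,o)$ with $0\le o\le2r+1$. Let $\mathcal W$ consist of symbols $W_{\alpha,j}$ with $1\le j\le2r+2$. With $M=2r+4$, define

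$$
f^0(v,i)=M\operatorname{pos}(v)+i,\qquad f^0(\alpha,o)=M\operatorname{pos}(\alpha)+o,
$$

$$
f^0(W_{\alpha,j})=-M\big(\operatorname{pos}(v_j)+\operatorname{pos}(\alpha)\big)-\max(o_{j-1},o_j).
$$

Injectivity on $\mathcal U$ and $\mathcal V$ is clear. On $\mathcal W$ it follows from (9), since steps carrying the same variable have different maxima.

By (9), a tie through $W_{\alpha,j}$ uses $(v_j,i)$ and $(\alpha,o)$ with $i+o=\max(o_{j-1},o_j)$. There are exactly two such ties. Call them $T_j$, with $o=o_{j-1}$, and $T'_j$, with $o=o_j$. Give $T_j$ the sign $+1$ and $T'_j$ the sign $-1$.

For any $f$, put $x_f(v)=f(v,d_v)-f(v,0)$. Then

$$
f(T_j)-f(T'_j)=\varsigma_jx_f(v_j)+f(\alpha,o_{j-1})-f(\alpha,o_j). \tag{10}
$$

By (8) and (10), the sum of $\operatorname{sg}(T)f(T)$ over the $4r+4$ ties of $\alpha$ is $r\ell_\alpha(x_f)$. Lemma 3 therefore gives at least $r^r=2^{-r}D$ ties with $\operatorname{sg}(T)f(T)\le0$. This proves property 1.

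*Step 4: the functions $f^u$.* Extend $x=x_u$ by zero to the auxiliary variables, and put $\lambda_\alpha=r\ell_\alpha(x)/(4r+4)$. Set $f(v,0)=0$, $f(v,d_v)=x(v)$, $f(\alpha,0)=0$ and

$$
f(\alpha,o_j)=f(\alpha,o_{j-1})+\varsigma_jx(v_j)-2\lambda_\alpha .
$$

The recursion closes up by (8). Choose $f(W_{\alpha,j})$ so that $f(T_j)=\lambda_\alpha$. Then (10) gives $f(T'_j)=-\lambda_\alpha$.

Let $f^u=f/(80r)$. Every tie of $\alpha$ satisfies $\operatorname{sg}(T)f^u(T)=\ell_\alpha(x_u)/(320(r+1))$, which proves property 3.

Put $S_\alpha=\sum_j|x(v_j)|\le2r$. The values of $f$ at the points $(\alpha,o)$ and $W_{\alpha,j}$ are at most $4S_\alpha$ in absolute value. Hence $|f^u|\le1/10$. Each state is attached to at most $3r4^r$ steps over all tests, so $\sum_\alpha S_\alpha^2\le C^r\sum x_u^2$. This bounds $\sum(f^u)^2$. Finally, $f^u$ and $f^{u'}$ differ by at least $(1-1/r)/(80r)$ at the point $(u,2)$. This proves property 2. ∎

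### 5.3 The classification model

Divide a unit interval, with uniform $\mu$, into cells of equal mass $p$, one for each element of $\mathcal U\cup\mathcal V\cup\mathcal W$. Fix

$$
0<\sigma\le\sigma_{\max}=\frac1{10(1+\max|f^0|)} .
$$

For a function $f$ on cells, define $\eta$ by the following table.

| Type of cell | $20\,\eta_1$ | $20\,\eta_2$ |
|---|---|---|
| $\mathcal U$ | $3+\sigma f$ | $2$ |
| $\mathcal V$ | $1$ | $3-\sigma f$ |
| $\mathcal W$ | $7-\sigma f$ | $7$ |

Let $(P_0,\eta^0)$ correspond to $f=f^0$, and $(P_u,\eta^u)$ to $f=f^0+f^u$. In all cases $\sigma|f|\le1/10$.

If $K>2$, put $\eta_k=1/(20K)$ for $k>2$. These labels contribute a constant on $\mathcal C_q$, so they can be merged with label $0$ for the upper bound below, and given capacity zero for the lower bound. We therefore write the proof for $K=2$.

**Proposition 3.**

1. *There are classifiers $a_q\in\mathcal C_q$ with $R_q(a_q;\eta^u)\le C^r\sigma/D^2$ for all $q\in\mathbb S_K$ and all $u$.*
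2. *If $N\le D/(C^r\sigma^2)$, then every post-hoc learner has expected regret at least $C^{-r}\sigma/D$ under some $P_u$ at some fixed capacity.*

*Proof.* *Step 1: exchanges.* The label changes between two classifiers in $\mathcal C_q$ form a circulation on $\{0,1,2\}$. They decompose into *exchanges*, each of which moves equal masses from two or three cells around a cycle of labels.

Up to the terms in $\sigma f$, the values on the types $(\mathcal U,\mathcal V,\mathcal W)$ are

$$
20\eta_1:(3,1,7),\qquad20(\eta_2-\eta_1):(-1,2,0),\qquad-20\eta_2:(-2,-3,-7).
$$

These are the gains from the moves $0\to1$, $1\to2$ and $2\to0$. Inspection shows that the integer parts of an exchange cancel in only two cases.

- All its cells have the same type. Its gain per unit mass is then zero or $\pm\sigma(f(x)-f(x'))/20$, for two cells $x,x'$ of that type.
- It moves a $\mathcal U$-cell from $0$ to $1$, a $\mathcal W$-cell from $1$ to $2$ and a $\mathcal V$-cell from $2$ to $0$, or it does the reverse. Its gain per unit mass is $\pm\sigma f(T)/20$, where $T$ is the triple of cells. We call these two directions $+1$ and $-1$.

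The function $f^0$ is integer-valued and injective on each type, and $|f^u|\le1/10$. Hence the gain of an exchange has the same sign (positive, zero or negative) under $P_0$ and $P_u$, unless it is an exchange along a tie.

*Step 2: the capacity-aware rule.* Fix $q$ and thresholds $\tau$ for $\eta^0$ at $q$. Call a tie *active* if $\eta^0_1=\tau_1$ on its $\mathcal U$-cell and $\eta^0_2=\tau_2$ on its $\mathcal V$-cell. By injectivity, at most one tie is active.

Let $a_q$ be optimal for $\eta^0$. If a tie $T$ is active, choose among the optimal classifiers one that maximizes $\operatorname{sg}(T)$ times the mass with label $1$ in the $\mathcal U$-cell of $T$.

Decompose the change from $a_q$ to an optimal classifier for $\eta^u$ into exchanges. Each can be performed on $a_q$ alone, so its gain under $P_0$ is at most zero. If its gain under $P_u$ is positive, then by Step 1 it runs along a tie $T$, and so it preserves optimality under $P_0$. By (1), $T$ is active. By the choice of $a_q$, the direction is $-\operatorname{sg}(T)$.

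Such exchanges have total mass at most $p$. By Lemma 4, their gain per unit mass is at most $\sigma r^{-r}$. Thus $R_q(a_q;\eta^u)\le p\sigma r^{-r}\le2^r\sigma/D^2$.

*Step 3: every score fails many ties.* Given a score $s$, define $f_s$ on each cell to be a median, within that cell, of

$$
s_1\ \text{ for type }\mathcal U,\qquad -s_2\ \text{ for type }\mathcal V,\qquad s_2-s_1\ \text{ for type }\mathcal W .
$$

Say that $s$ *fails* $T$ if $\operatorname{sg}(T)f_s(T)\le0$. By Lemma 4, every score fails at least a fraction $C^{-r}$ of the ties. So, for any learner, some fixed tie $T$ is failed with probability at least $C^{-r}$ under $P_0$.

Let $u=u(T)$ be given by property 3 of Lemma 4. By property 2,

$$
\chi^2(P_0\|P_u)\le C\kappa\sigma^2p\sum(f^u)^2\le C^r\kappa\sigma^2/D\le1/n .
$$

The Cauchy–Schwarz inequality then gives $\mathbb P_u(E)\ge\mathbb P_0(E)^2/e$ for every event $E$ determined by the sample and the learner's randomness. Hence $T$ is also failed with probability at least $C^{-r}$ under $P_u$.

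*Step 4: a failure causes regret.* Let $T=(x_{\mathcal U},x_{\mathcal V},x_{\mathcal W})$ and $\Delta=\sigma f^u(T)/60$. Then $\Delta$ has sign $\operatorname{sg}(T)$, and $C^{-r}\sigma\le|\Delta|\le\sigma/200$. Set

$$
\tau_1=\eta^u_1(x_{\mathcal U})-\Delta,\qquad\tau_2=\eta^u_2(x_{\mathcal V})+\Delta .
$$

Let $g^*=\arg\max_k(\eta^u_k-\tau_k)$, and let $q_T$ be its capacity vector.

On the cells $x_{\mathcal U},x_{\mathcal W},x_{\mathcal V}$, the respective moves $0\to1$, $1\to2$, $2\to0$ each change $\eta^u_k-\tau_k$ by exactly $\Delta$. On any other cell, the move belonging to its type changes this quantity by at least $0.8\sigma/20-|\Delta|\ge|\Delta|$ in absolute value. On every cell, the remaining label is worse than the best one by at least $1/40$. So $g^*$ wins by at least $|\Delta|$ everywhere, and (1) gives

$$
R_{q_T}(g;\eta^u)\ge|\Delta|\,\mu(g\ne g^*)\quad\text{for all }g\in\mathcal C_{q_T}.
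$$

Suppose that $\mu(g_{s,q_T}\ne g^*)<p/2$, and let $\tau'$ be the thresholds of $s$ at $q_T$. The two classifiers agree on more than half of each cell of $T$. If $\operatorname{sg}(T)=1$, this forces

$$
f_s(x_{\mathcal U})>\tau'_1,\qquad f_s(x_{\mathcal W})>\tau'_2-\tau'_1,\qquad f_s(x_{\mathcal V})>-\tau'_2 .
$$

Adding these gives $f_s(T)>0$. If $\operatorname{sg}(T)=-1$, all the inequalities are reversed. In both cases $s$ does not fail $T$.

Thus a score that fails $T$ has regret at least $p|\Delta|/2\ge C^{-r}\sigma/D$ at $q_T$. Together with Step 3, this proves part 2. ∎

### 5.4 The exact exponents

**Theorem 3.** *Let $K\ge2$, $\kappa\in(0,1]$, $1/2<\gamma\le1$ and $\mathcal Q=\mathbb S_K$. There is a model $\mathcal P$, not depending on $n$, such that as $n\to\infty$,*

$$
\mathsf A_n=N^{-\gamma+o(1)},\qquad\mathsf T_n=N^{-(1+\gamma)/3+o(1)} .
$$

*Proof.* *Step 1: the model.* Put $\beta=(2-\gamma)/(2\gamma-1)\ge1$, so that

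$$
\frac{2+\beta}{1+2\beta}=\gamma,\qquad\frac{1+\beta}{1+2\beta}=\frac{1+\gamma}3 .
$$

By Lemma 4, $\max|f^0|=D^{1+o(1)}$, where the lower bound comes from injectivity. For each $r$, take $\sigma=\sigma_{\max}D^{1-\beta}=D^{-\beta+o(1)}$, and place the family $\{P_u\}$ on the interval $[r,r+1)$. Let $\mathcal P$ be the union of these families. The marginal $\mu$ identifies $r$.

Let $N_r=D/(C^r\sigma^2)=D^{1+2\beta+o(1)}$ be the bound on $N$ in Proposition 3. The two regrets in that proposition are then $N_r^{-\gamma+o(1)}$ and $N_r^{-(1+\gamma)/3+o(1)}$.

*Step 2: the post-hoc lower bound.* Choose the first $r$ with $N_r\ge N$. Since $\log N_{r+1}/\log N_r\to1$, we have $N_r=N^{1+o(1)}$. Proposition 3 gives $\mathsf T_n\ge N^{-(1+\gamma)/3-o(1)}$.

*Step 3: the capacity-aware upper bound.* Fix $\delta\in(0,1)$. If $N_r\ge N^{1-\delta}$, use the classifiers of Proposition 3. Their regret is at most $N^{-\gamma(1-\delta)+o(1)}$.

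Otherwise, estimate $u$ by maximum likelihood and use the optimal classifiers for the estimate. By property 2 of Lemma 4, distinct members of the family have squared Hellinger distance at least $C^{-r}\kappa\sigma^2/D$. For large $N$, uniformly over these $r$, this is at least $\kappa N^{-1+\delta/2}$, and the family has $rD\le N$ members. The standard Hellinger bound for likelihood ratio tests gives an error probability of at most $N\exp(-N^{\delta/2}/2)$.

Since $\delta$ is arbitrary, $\mathsf A_n\le N^{-\gamma+o(1)}$.

*Step 4: conclusion.* Theorem 2 turns the bound of Step 3 into $\mathsf T_n\le N^{-(1+\gamma)/3+o(1)}$. Applied with $\varepsilon=\max(\mathsf A_n,N^{-2})$, it also turns the bound of Step 2 into $\mathsf A_n\ge N^{-\gamma-o(1)}$. ∎

## 6 Extensions

### 6.1 Finitely many capacities

Suppose that at most $m$ capacity vectors can occur. With one rare class, (3) gives $\mathsf T_n\le\lceil\log_2(m+1)\rceil\,\mathsf A_n$.

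With two rare classes, the ratio can be $m^{1-o(1)}$ at any sample size. Indeed, the lower bound of Proposition 3 uses only the capacities $q_T$, of which there are at most $C^rD$. For small $\sigma$ it gives a ratio of at least $C^{-r}D$. It remains to take the largest $r$ with $C^rD\le m$.

### 6.2 Time-varying capacities

The supremum over capacities in Definition 1 lies inside the expectation over the sample. The upper bounds therefore also control the expected average regret along any sequence of capacities in $\mathcal Q$. The sequence may depend on the training data, provided that it does not depend on the final draw of the score.

## 7 Conclusions

The value of training for the capacity depends on the number of rare classes and on the attainable accuracy. At polynomial rates slower than $N^{-1/2}$, a suitable score loses only a constant factor. At faster rates, it loses at most a logarithmic factor with one rare class, and this loss can occur. With two or more rare classes, the exponent can fall from $\gamma$ to $(1+\gamma)/3$, and no further. The advantage proposed in [1] can thus be a polynomial one that no choice of score removes.

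The results have some limits. The feature distribution is assumed known, and the capacity-aware benchmark is uniform over capacities. The learner of Theorem 2 is randomized, and we do not claim that it is computationally efficient. The hard models are built for the purpose, so they describe the worst case rather than typical data. It remains open to determine the $N^{o(1)}$ factor in Theorem 3, and to find natural conditions on a multiclass model under which one score is rate-optimal.
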